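# On the Natural Gradient of the Evidence Lower Bound Beyond Cylindrical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Ay, van Oostrum and Datar proved that marginalization maps the natural gradient of the evidence lower bound (ELBO) to the natural gradient of the evidence, provided that the model is cylindrical. This article extends their theorem to arbitrary models. Every admissible point has an integer *defect* $r$, which is at most the dimension of the visible model and vanishes exactly in the cylindrical case. We show that the invariance holds exactly at that point, for all target and recognition distributions, for a version of the ELBO that uses $r+1$ hidden states per draw instead of one. For each smaller number $K$ of states, including the ordinary ELBO, we determine the optimal worst-case deviation. For the importance weighted bound, we prove an explicit estimate of order $1/K$. Finally, we classify the cylindrical Bayesian graphical models. On all others, the invariance of the ordinary ELBO fails almost everywhere, whatever target and recognition distribution are fixed.

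**Keywords:** evidence lower bound, natural gradient, multi-sample bounds, cylindrical models, Bayesian networks

## 1. Introduction

Generative models with hidden units, such as the Helmholtz machine (Dayan et al., 1995) and the variational autoencoder (Kingma and Welling, 2014), are usually trained on the evidence lower bound. The evidence itself involves a sum over all hidden states, whereas the bound needs one hidden state per draw. Multi-sample bounds lie between these extremes. The best known is the importance weighted bound of Burda et al. (2016). Le et al. (2018) and Domke and Sheldon (2019) showed that such objectives are ordinary ELBOs of suitably extended systems. The Euclidean gradient of the importance weighted bound, whose bias is of order $1/K$ for $K$ samples, has been analyzed by Rainforth et al. (2018), Daudel and Roueff (2024), and Surendran et al. (2024).

For the natural gradient (Amari, 1998), the hidden units change the metric as well as the objective. Ay (2023) introduced cylindrical models as those for which the change of metric has no visible effect. Ay, van Oostrum and Datar (2025) then showed that, on these models, the change of objective has no visible effect either: the natural gradient of the ELBO projects onto that of the evidence. Outside this class, they give numerical experiments and an identity whose remainder is not estimated. This leaves two questions.

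1. How large is the deviation on a general model, and how many hidden states per draw are needed to remove it?
2. Which networks satisfy the invariance for the ordinary ELBO, at least for one well-chosen recognition distribution?

We answer the first question in terms of two quantities attached to a point of the model, its defect $r$ and its slope $\tau$. Both vanish precisely when the model is cylindrical at that point. With $K\le r$ hidden states per draw, the optimal worst-case deviation, relative to the Fisher-Rao norm of the difference between the recognition and the generative distribution, is exactly

$$
\frac{\rho\,\tau\sqrt{1+\tau^2}}{1+\rho\,\tau^2},\qquad \rho=\frac{r+1-K}{Kr}.
$$

With $K=r+1$ the deviation is zero. The theorem of Ay, van Oostrum and Datar is the case $r=0$, $K=1$. The optimal sampling scheme depends on the current point of the model, and we show that this cannot be avoided. Importance weighting has no such dependence and gives a deviation of order $1/K$.

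We answer the second question for Bayesian graphical models. The invariance holds if the graph is Markov equivalent to one with no edge from a hidden to a visible unit. Otherwise it fails almost everywhere, for each fixed target and recognition distribution. In particular, it fails whenever the hidden units add expressive power.

Section 2 introduces the multi-sample bounds and needs no information geometry. Section 3 provides the geometric structures and recalls the known theorem. Section 4 computes natural gradients in the extended system. Section 5 contains the main result, Theorem 7, and Section 6 treats Bayesian graphical models. Examples and two longer proofs are in the appendices.

## 2. Learning a Target Distribution with Multi-Sample Bounds

Let the visible units $V$ and the hidden units $H$ have finite state sets $\mathsf X_V$ and $\mathsf X_H$, with elements $v$ and $h$. We write $\mathcal P$ and $\mathcal P_V$ for the strictly positive distributions on $\mathsf X_V\times\mathsf X_H$ and on $\mathsf X_V$, and $\pi_V:\mathcal P\to\mathcal P_V$ for marginalization. A model $\mathcal M\subseteq\mathcal P$ has the visible model $\mathcal M_V=\pi_V(\mathcal M)$.

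A target $p^*\in\mathcal P_V$ determines the data manifold $\mathcal Q=\{q\in\mathcal P:\pi_V(q)=p^*\}$. For $q\in\mathcal Q$, put

$$
\mathrm{EVIDENCE}(\pi_V(p))=\sum_v p^*(v)\ln p(v),\qquad 
\mathrm{ELBO}(q,p)=\sum_{v,h}q(v,h)\ln\frac{p(v,h)}{q(h|v)}.
\tag{1}
$$

Their difference is the variational gap $\mathrm{GAP}(q,p)$. Whenever we let $q$ range over $\mathcal P$, the target is understood to be $p^*=\pi_V(q)$.

**Definition 1.** A *sampling kernel* is a Markov kernel $\Lambda(y|v,h)$, where $y$ ranges over a finite set. It has *width at most $K$* if, for each $(v,y)$, at most $K$ states $h$ satisfy $\Lambda(y|v,h)>0$.

A sampling kernel acts on signed measures by $\Lambda A(v,y)=\sum_h\Lambda(y|v,h)A(v,h)$. We discard the pairs $(v,y)$ with $\Lambda(y|v,\cdot)\equiv0$, so that $\Lambda p$ is strictly positive for every $p\in\mathcal P$. The model $\Lambda\mathcal M$ has hidden state $y$, and it has the same parameters and the same visible model as $\mathcal M$. Its evidence lower bound is

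$$
\mathrm{ELBO}_\Lambda(q,p):=\mathrm{ELBO}(\Lambda q,\Lambda p)=\sum_{v,y}\Lambda q(v,y)\ln\frac{\sum_h\Lambda(y|v,h)\,p(v,h)}{\sum_h\Lambda(y|v,h)\,q(h|v)}.
\tag{2}
$$

Each term involves at most $K$ values of $p$. We denote the corresponding gap by $\mathrm{GAP}_\Lambda$.

Monotonicity of the Kullback-Leibler divergence gives $D(p^*\|\pi_V(p))\le D(\Lambda q\|\Lambda p)\le D(q\|p)$, which is equivalent to

$$
\mathrm{ELBO}(q,p)\le\mathrm{ELBO}_\Lambda(q,p)\le\mathrm{EVIDENCE}(\pi_V(p)).
$$

The identity kernel $y=h$ has width one and gives the ELBO. A constant kernel has width $|\mathsf X_H|$ and gives the evidence. The kernel

$$
\Lambda_K(h_1,\dots,h_K|v,h)=\frac1K\sum_{k=1}^K\mathbf 1[h_k=h]\prod_{j\ne k}q(h_j|v)
\tag{3}
$$

has width at most $K$. It gives the importance weighted bound, the mean of $\ln\big(\frac1K\sum_kp(v,h_k)/q(h_k|v)\big)$ for $v\sim p^*$ and independent $h_k\sim q(\cdot|v)$.

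## 3. Information-Geometric Preliminaries

The tangent space $T_p\mathcal P$ consists of the signed measures of total mass zero. It carries the Fisher-Rao metric $\langle A,B\rangle=\sum_xA(x)B(x)/p(x)$. All norms and adjoints below refer to this metric at $p$, $\pi_V(p)$ or $\Lambda p$, as appropriate. In particular, $\|q-p\|^2$ is the $\chi^2$-divergence of $q$ from $p$.

The vertical space is $\mathcal V_p=\ker d\pi_V$, and the horizontal space $\mathcal H_p$ is its orthogonal complement. The lift $\hat u(v,h)=u(v)\,p(h|v)$ of a vector $u\in T_{\pi_V(p)}\mathcal P_V$ satisfies

$$
d\pi_V(\hat u)=u,\qquad\langle\hat u,B\rangle=\langle u,d\pi_V(B)\rangle\quad\text{for all }B\in T_p\mathcal P.
\tag{4}
$$

Thus $u\mapsto\hat u$ is an isometry onto $\mathcal H_p$.

We use the terminology of Ay, van Oostrum and Datar (2025). A point $p\in\mathcal M$ is *admissible* if $\mathcal M$ is non-singular at $p$, $\mathcal M_V$ is non-singular at $\pi_V(p)$, and $d\pi_V$ maps $T_p\mathcal M$ onto $T_{\pi_V(p)}\mathcal M_V$. The model is *cylindrical* at $p$ if $T_p\mathcal M$ is the sum of its intersections with $\mathcal H_p$ and $\mathcal V_p$.

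Fix an admissible $p$ and some $q\in\mathcal Q$. Let $\pi_{\mathcal Q}(p)(v,h)=p^*(v)p(h|v)$, and abbreviate

$$
e:=\mathrm{grad}^{\mathcal M_V}_{\pi_V(p)}\mathrm{EVIDENCE},\qquad w:=q-\pi_{\mathcal Q}(p)\in\mathcal V_p .
$$

The vector $e$ is the orthogonal projection of $p^*-\pi_V(p)$ onto $T_{\pi_V(p)}\mathcal M_V$. Since $q-p$ is the sum of $w$ and the lift of $p^*-\pi_V(p)$, we have

$$
\|e\|^2+\|w\|^2\le\|q-p\|^2.
\tag{5}
$$

The result that we extend reads as follows.

**Theorem 2 (Ay, van Oostrum and Datar, 2025, Section 5).** *If $\mathcal M$ is cylindrical, $p$ is admissible and $q\in\mathcal Q$, then*

$$
d\pi_V\big(\mathrm{grad}^{\mathcal M}_p\,\mathrm{GAP}(q,\cdot)\big)=0,
\tag{6}
$$

$$
d\pi_V\big(\mathrm{grad}^{\mathcal M}_p\,\mathrm{ELBO}(q,\cdot)\big)=e.
\tag{7}
$$

To treat a general model, we represent its tangent space as a graph, as in the theory of two subspaces (Halmos, 1969). Put $T_0=T_p\mathcal M\cap\mathcal V_p$. For $u\in T_{\pi_V(p)}\mathcal M_V$, the vertical vectors $x$ with $\hat u+x\in T_p\mathcal M$ form a coset of $T_0$. Let $Lu$ be the unique element of this coset that is orthogonal to $T_0$. Then $L:T_{\pi_V(p)}\mathcal M_V\to\mathcal V_p$ is linear, and

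$$
T_p\mathcal M=\{\hat u+Lu+z:\ u\in T_{\pi_V(p)}\mathcal M_V,\ z\in T_0\}.
\tag{8}
$$

**Definition 3.** The *defect* of $\mathcal M$ at $p$ is $r=\operatorname{rank}L$. Its *slope* is the operator norm $\tau=\|L\|$.

The lift identifies $\ker L$ with $T_p\mathcal M\cap\mathcal H_p$. Hence

$$
r=\dim T_p\mathcal M-\dim(T_p\mathcal M\cap\mathcal H_p)-\dim(T_p\mathcal M\cap\mathcal V_p)\le\dim T_{\pi_V(p)}\mathcal M_V,
$$

and $\mathcal M$ is cylindrical at $p$ if and only if $r=0$.

Now let $\Lambda$ be a sampling kernel. The distribution of $h$ given $(v,y)$ is

$$
\mu_{v,y}(h)=\frac{\Lambda(y|v,h)\,p(v,h)}{\Lambda p(v,y)}.
$$

Write $\mu_{v,y}(a)$ for the mean of $a(v,\cdot)$ under this distribution. For tangent vectors $A=pa$ and $B=pb$, the Fisher-Rao metric of the extended system is

$$
\langle\Lambda A,\Lambda B\rangle=\sum_{v,y}\Lambda p(v,y)\,\mu_{v,y}(a)\,\mu_{v,y}(b).
\tag{9}
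$$

If $a$ depends only on $v$, this reduces to

$$
\langle\Lambda\hat u,\Lambda B\rangle=\langle u,d\pi_V(B)\rangle.
\tag{10}
$$

The operator $\Gamma=\Lambda^*\Lambda$ on $T_p\mathcal P$ is therefore the identity on $\mathcal H_p$ and maps $\mathcal V_p$ into itself. By (9) and Jensen's inequality, $0\preceq\Gamma\preceq I$.

The natural gradient $\mathrm{grad}^\Lambda_p\mathcal L$ of a function $\mathcal L$ in the extended system is a vector $A\in T_p\mathcal M$ with

$$
\langle\Lambda A,\Lambda B\rangle=d\mathcal L_p(B)\quad\text{for all }B\in T_p\mathcal M.
$$

Like $q$, the kernel is held fixed under differentiation. If $\Lambda$ is injective on $T_p\mathcal M$, this is the Fisher-Rao gradient on $\Lambda\mathcal M$, and for the identity kernel it is $\mathrm{grad}^{\mathcal M}_p\mathcal L$. In general, two solutions differ by an element of $\ker\Lambda\subseteq\mathcal V_p$, so they have the same image under $d\pi_V$.

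## 4. The Extended Problem with Sampled Hidden States

The quantity to be controlled is the deviation

$$
\Delta_\Lambda(q):=d\pi_V\big(\mathrm{grad}^\Lambda_p\,\mathrm{ELBO}_\Lambda(q,\cdot)\big)-e.
$$

Let $C$ be the self-adjoint operator on $\mathcal V_p$ with quadratic form

$$
\langle x,Cx\rangle=\min_{z\in T_0}\|\Lambda(x+z)\|^2,
$$

and put $R=L^*CL$. Clearly $0\preceq C\preceq\Gamma$ on $\mathcal V_p$. We also have

$$
x\in\operatorname{ran}L,\quad\Gamma x=\rho x\quad\Longrightarrow\quad Cx=\rho x.
\tag{11}
$$

Indeed, $\langle\Lambda x,\Lambda z\rangle=\rho\langle x,z\rangle=0$ for $z\in T_0$. So $\Lambda x$ is already orthogonal to $\Lambda T_0$, and $\langle Cx,x'\rangle=\langle\Lambda x,\Lambda x'\rangle$ for all $x'\in\mathcal V_p$.

**Proposition 4.** *For every model, admissible point and sampling kernel, the following gradients exist and satisfy*

$$
d\pi_V\big(\mathrm{grad}^\Lambda_p\,\mathrm{ELBO}_\Lambda(q,\cdot)\big)=(I+R)^{-1}(e+L^*Cw),
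\tag{12}
$$

$$
d\pi_V\big(\mathrm{grad}^\Lambda_p\,\mathrm{GAP}_\Lambda(q,\cdot)\big)=-(I+R)^{-1}L^*Cw.
\tag{13}
$$

**Proof.** Since $\Lambda B$ has total mass zero, the derivative of (2) in direction $B$ is

$$
\sum_{v,y}\frac{\Lambda q(v,y)\,\Lambda B(v,y)}{\Lambda p(v,y)}=\langle\Lambda(q-p),\Lambda B\rangle.
$$

The gradients are thus the minimizers of $\|\Lambda(A-(q-p))\|^2$ over $A\in T_p\mathcal M$, and in particular they exist. Write $A=\hat u+Lu+z$ as in (8). By (10), the function to be minimized is

$$
\|u-(p^*-\pi_V(p))\|^2+\|\Lambda(Lu+z-w)\|^2.
$$

After minimization over $z$, it equals $\|u-e\|^2+\langle Lu-w,C(Lu-w)\rangle$ up to a constant. The minimizer solves $(I+R)u=e+L^*Cw$. As $u=d\pi_V(A)$, this is (12).

By (10), the derivative of $\mathrm{EVIDENCE}\circ\pi_V$ in direction $B$ is $\langle\Lambda(\pi_{\mathcal Q}(p)-p),\Lambda B\rangle$. The derivative of the gap is therefore $-\langle\Lambda w,\Lambda B\rangle$. The same computation with $-w$ in place of $q-p$ gives (13). ∎

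For $0\le\rho\le1$, define

$$
\beta(\rho,\tau)=\frac{\rho\,\tau\sqrt{1+\tau^2}}{1+\rho\,\tau^2}.
$$

This function is non-decreasing in $\rho$.

**Proposition 5.** *Let $0\le\rho\le1$.*

**(a)** *Assume that $\Gamma L=\rho L$, or that $\Gamma\preceq\rho I$ on $\mathcal V_p$. Then*

$$
\|\Delta_\Lambda(q)\|\le\beta(\rho,\tau)\,\|q-p\|,
$$

*and the vector (13) has norm at most $\beta(\rho,\tau)\|w\|$. If $\rho\tau\|w\|<\|e\|$, the vector (12) has positive inner product with $e$.*

**(b)** *Assume that $\tau>0$ and that $u_0,w_0$ are unit vectors with $Lu_0=\tau w_0$, $L^*w_0=\tau u_0$ and $\Gamma w_0=\rho w_0$. For small $\varepsilon>0$, the distribution $q=p+\varepsilon(w_0-\tau\hat u_0)$ satisfies $\|\Delta_\Lambda(q)\|=\beta(\rho,\tau)\|q-p\|$.*

**Proof.** (a) The first assumption gives $CL=\rho L$ by (11), and the second gives $0\preceq C\preceq\rho I$. In either case,

$$
L^*C^2L\preceq\rho R,\qquad0\preceq R\preceq\rho\tau^2I.
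\tag{14}
$$

Put $M=(I+R)^{-1}$ and consider the linear map $\Phi(e,w)=M(L^*Cw-Re)$. Then $\Delta_\Lambda(q)=\Phi(e,w)$, and the vector (13) is $-\Phi(0,w)$. By (14),

$$
\Phi\Phi^*=M(L^*C^2L+R^2)M\preceq(\rho R+R^2)(I+R)^{-2}.
$$

The function $\frac{t}{1+t}\cdot\frac{\rho+t}{1+t}$ is non-decreasing for $t\ge0$ and equals $\beta(\rho,\tau)^2$ at $t=\rho\tau^2$. Hence $\|\Phi\|\le\beta(\rho,\tau)$. Together with (5), this gives both estimates.

For the last claim, let $m=\langle e,Me\rangle$. Then $m\ge\|e\|^2/(1+\rho\tau^2)>0$ and $\|Me\|\ge m/\|e\|$. Using (14) and $RM=I-M$, we obtain

$$
\|CLMe\|^2\le\rho\big(m-\|Me\|^2\big)\le\rho\Big(\frac{(1+\rho\tau^2)m^2}{\|e\|^2}-\frac{m^2}{\|e\|^2}\Big)=\frac{\rho^2\tau^2m^2}{\|e\|^2}.
$$

The inner product in question is $m+\langle w,CLMe\rangle\ge m(1-\rho\tau\|w\|/\|e\|)>0$.

(b) Here $e=-\varepsilon\tau u_0$, $w=\varepsilon w_0$ and $\|q-p\|=\varepsilon\sqrt{1+\tau^2}$. By (11), $Cw_0=\rho w_0$, and so $Ru_0=\rho\tau^2u_0$. Equation (12) gives

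$$
\Delta_\Lambda(q)=\varepsilon\,\frac{\rho\tau(1+\tau^2)}{1+\rho\tau^2}\,u_0 .
$$

∎

It remains to make $\rho$ as small as the width permits. For this we decompose each posterior $p(\cdot|v)$ into distributions of small support.

**Lemma 6.** *Let $r\ge1$ and $1\le K\le r+1$. Let $\nu$ be a probability distribution on a finite set, and let $F$ be a linear space of functions with $\nu$-mean zero and $\dim F\le r$. There is a random probability distribution $\mu$, with finitely many values, each supported on at most $K$ points, such that $\mathbb E\mu=\nu$ and*

$$
\mathbb E[\mu(a)\mu(b)]=\frac{r+1-K}{Kr}\,\nu(ab)\qquad\text{for all }a\in F\text{ and all functions }b.
$$

The constant is the variance factor of sampling $K$ out of $r+1$ items without replacement. When $K$ divides $r+1$, the lemma follows from Carathéodory's theorem and the scheme of Rao, Hartley and Cochran (1962). Wang and Li (2026) study sharp covariance bounds for unbiased sparsification, and they describe the cone of completely positive matrices that our proof uses. We claim no priority for the lemma. Appendix B proves it in the form of an identity, which is what we need.

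## 5. The Natural Gradient of the Evidence Lower Bound on a General Model

For integers $r\ge0$ and $K\ge1$, put

$$
\rho(r,K)=\frac{r+1-K}{Kr}\quad\text{if }K\le r,\qquad\rho(r,K)=0\quad\text{if }K>r.
$$

**Theorem 7.** *Let $\mathcal M$ be any model, and let $p\in\mathcal M$ be admissible, with defect $r$ and slope $\tau$. Let $K\ge1$ and $\rho=\rho(r,K)$.*

**(a)** *There is a sampling kernel $\Lambda$ of width at most $K$, depending only on $p$, $T_p\mathcal M$ and $K$, such that for every target $p^*$ and every $q\in\mathcal Q$,*

$$
d\pi_V\big(\mathrm{grad}^\Lambda_p\,\mathrm{ELBO}_\Lambda(q,\cdot)\big)=(I+\rho L^*L)^{-1}(e+\rho L^*w)
\tag{15}
$$

*and*

$$
\|\Delta_\Lambda(q)\|\le\beta(\rho,\tau)\,\|q-p\|.
\tag{16}
$$

*If $r=0$ or $K=1$, the identity kernel has these properties.*

**(b)** *If $K\ge r+1$, this kernel satisfies, for every $p^*$ and every $q\in\mathcal Q$,*

$$
d\pi_V\big(\mathrm{grad}^\Lambda_p\,\mathrm{GAP}_\Lambda(q,\cdot)\big)=0,\qquad 
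d\pi_V\big(\mathrm{grad}^\Lambda_p\,\mathrm{ELBO}_\Lambda(q,\cdot)\big)=\mathrm{grad}^{\mathcal M_V}_{\pi_V(p)}\mathrm{EVIDENCE}.
$$

**(c)** *The constant in (16) and the width $r+1$ in (b) are optimal. For all $r\ge K\ge1$ and $\tau>0$, there is a model with an admissible point $p$ of defect $r$ and slope $\tau$ such that every kernel $\Lambda$ of width at most $K$ admits some $q\in\mathcal P$ with*

$$
\|\Delta_\Lambda(q)\|\ge\beta(\rho(r,K),\tau)\,\|q-p\|>0.
$$

**Proof.** (a) We construct a kernel with $\Gamma L=\rho L$. If $r=0$, then $L=0$. If $r\ge1$ and $K=1$, then $\rho=1$. In both cases the identity kernel suffices. Otherwise we may assume $K\le r+1$, since the kernel for $r+1$ also serves for larger $K$.

For each $v$, let

$$
F_v=\{h\mapsto(Lu)(v,h)/p(v,h):\ u\in T_{\pi_V(p)}\mathcal M_V\}.
$$

This space has dimension at most $r$. Its elements have mean zero under $p(\cdot|v)$, because $Lu$ is vertical. Apply Lemma 6 to $p(\cdot|v)$ and $F_v$, and let the resulting random distribution take the values $\mu_{v,y}$ with probabilities $\alpha_{v,y}$. Define

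$$
\Lambda(y|v,h)=\frac{\alpha_{v,y}\,\mu_{v,y}(h)}{p(h|v)}.
$$

This is a Markov kernel, since $\sum_y\alpha_{v,y}\mu_{v,y}=p(\cdot|v)$, and its width is at most $K$. Moreover, $\Lambda p(v,y)=p(v)\alpha_{v,y}$, and $\mu_{v,y}$ is the distribution of $h$ given $(v,y)$. Equation (9) and the lemma yield

$$
\langle\Lambda Lu,\Lambda B\rangle=\rho\,\langle Lu,B\rangle\quad\text{for all }B\in T_p\mathcal P.
$$

Thus $\Gamma L=\rho L$, and $CL=\rho L$ by (11). Now (15) follows from (12), and (16) from Proposition 5(a).

(b) Here $\rho=0$, so $CL=0$ and $R=0$. Apply (12) and (13).

(c) Let $\mathsf X_V$ and $\mathsf X_H$ both have $n=r+1$ elements, and let $p$ be uniform. Fix $v_0$, and let $\mathcal V^0$ be the space of vertical vectors supported on the fibre $\{v_0\}\times\mathsf X_H$. Both $\mathcal V^0$ and $T_{\pi_V(p)}\mathcal P_V$ have dimension $r$. Choose a linear isometry $J:T_{\pi_V(p)}\mathcal P_V\to\mathcal V^0$ and, for small $\eta>0$, put

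$$
\mathcal M=\{p+\hat u+\tau Ju:\ \|u\|<\eta\}.
$$

Then $\mathcal M_V$ is open in $\mathcal P_V$, the point $p$ is admissible, $T_0=0$, and $L=\tau J$. The defect is $r$ and the slope is $\tau$.

Let $\Lambda$ have width at most $K$. The form (9) does not couple different fibres, so $\Gamma$ maps $\mathcal V^0$ into itself. To estimate its trace there, consider the form $\langle\Lambda A,\Lambda B\rangle$ on all signed measures on the fibre. The Dirac measures divided by $n$ are an orthonormal basis of this space. By the Cauchy-Schwarz inequality, the trace of the form is

$$
\sum_y\frac{\sum_h\Lambda(y|v_0,h)^2}{\sum_h\Lambda(y|v_0,h)}\ \ge\ \frac1K\sum_y\sum_h\Lambda(y|v_0,h)=\frac nK.
$$

The orthogonal complement of $\mathcal V^0$ in this space is spanned by the restriction of $p$ to the fibre. The kernel preserves the norm of this measure, so it contributes $1$ to the trace. The trace of $\Gamma$ on $\mathcal V^0$ is therefore at least $n/K-1=r\,\rho(r,K)$.

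Consequently, there is a unit vector $w_0\in\mathcal V^0$ with $\Gamma w_0=\rho'w_0$ and $\rho(r,K)\le\rho'\le1$. Apply Proposition 5(b) with $\rho'$ and $u_0=J^{-1}w_0$, and use the monotonicity of $\beta$. ∎

For $r=0$, part (b) is Theorem 2. In general, $r$ is at most the number of parameters, while the evidence sums over a number of states that is exponential in the number of hidden units.

The obstruction in (c) is not caused by the choice of metric. For $q=p+\varepsilon w_0$, the point $p$ maximizes the evidence, yet the derivative of $\mathrm{ELBO}_\Lambda(q,\cdot)$ in direction $\hat u_0+\tau w_0$ is $\varepsilon\tau\rho'\neq0$. Since $d\pi_V$ is injective on $T_p\mathcal M$, no Riemannian metric on that model restores the invariance.

For the ordinary ELBO, the estimate is sharp on each individual model.

**Corollary 8.** *Let $p$ be an admissible point of any model. Then*

$$
\max_{q\in\mathcal P,\ q\ne p}\frac{\big\|d\pi_V\big(\mathrm{grad}^{\mathcal M}_p\,\mathrm{ELBO}(q,\cdot)\big)-e\big\|}{\|q-p\|}=\frac{\tau}{\sqrt{1+\tau^2}}.
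$$

*For a fixed target, (6) holds if and only if $L^*w=0$, and (7) holds if and only if $L^*w=L^*Le$. In particular, either identity holds for all $q\in\mathcal Q$ if and only if $\mathcal M$ is cylindrical at $p$.*

**Proof.** For the identity kernel, $\Gamma=I$ and $CL=L$. The first claim follows from Proposition 5 with $\rho=1$, where for $\tau>0$ we take a leading pair of singular vectors of $L$. The two criteria follow from (12) and (13). As $q$ ranges over $\mathcal Q$, the vector $w$ ranges over an open subset of $\mathcal V_p$. Hence either criterion holds for all $q$ exactly when $L=0$. ∎

We now turn to importance weighting. The kernel (3) depends on the recognition distribution, but not on the point of the model.

**Theorem 9.** *Let $p$ be an admissible point of any model, let $q\in\mathcal Q$, and put*

$$
W=\max_{v,h}\frac{p(h|v)}{q(h|v)},\qquad\rho_K=\frac{2W-1}{2W+K-2}.
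$$

*Then the importance weighted bound satisfies*

$$
\|\Delta_{\Lambda_K}(q)\|\le\beta(\rho_K,\tau)\,\|q-p\|\le\frac{2W-1}{K}\,\tau\sqrt{1+\tau^2}\,\|q-p\|.
$$

*For $q=\pi_{\mathcal Q}(p)$, we have $\Delta_{\Lambda_K}(q)=-(KI+L^*L)^{-1}L^*Le$. In this case the order $1/K$ is exact whenever $Le\ne0$.*

The constant $\rho_K$ is the convergence rate that Andrieu, Lee and Vihola (2018) obtained for iterated sampling importance resampling. The use of Jensen's inequality below follows their argument.

**Proof.** By Proposition 5(a), the first inequality follows once we show $\Gamma\preceq\rho_KI$ on $\mathcal V_p$. This is trivial for $K=1$, so let $K\ge2$.

Let $A=pa$ be vertical, fix $v$, and put $\nu=p(\cdot|v)$. Then $\nu(a)=0$. Let $\mathbb E$ refer to independent draws $h_1,\dots,h_K$ from $q(\cdot|v)$, and write

$$
\omega_k=\frac{\nu(h_k)}{q(h_k|v)},\qquad\Omega=\sum_k\omega_k,\qquad a_k=a(v,h_k).
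$$

Under $\Lambda_Kp$, the conditional law of $y=(h_1,\dots,h_K)$ has density $\Omega/K$ with respect to these draws. Also, $\mu_{v,y}=\sum_k\omega_k\delta^{h_k}/\Omega$. The law of total variance gives

$$
\nu(a^2)-\sum_y\Lambda_Kp(y|v)\,\mu_{v,y}(a)^2
=\mathbb E\Big[\frac{\Omega}{K}\sum_{j\ne k}\frac{\omega_j\omega_k(a_j-a_k)^2}{2\Omega^2}\Big]
=\frac{K-1}{2}\,\mathbb E\Big[\frac{\omega_1\omega_2(a_1-a_2)^2}{\Omega}\Big].
$$

By Jensen's inequality, $\mathbb E[\Omega^{-1}|h_1,h_2]\ge(2W+K-2)^{-1}$. Furthermore, $\mathbb E[\omega_1\omega_2(a_1-a_2)^2]=2\nu(a^2)$. The right-hand side is thus at least $(1-\rho_K)\nu(a^2)$. Averaging over $v$ and using (9), we get $\|\Lambda_KA\|^2\le\rho_K\|A\|^2$. The second inequality of the theorem holds because $W\ge1$.

If $q=\pi_{\mathcal Q}(p)$, all weights equal one, and the computation gives $\Gamma=I/K$ on $\mathcal V_p$. Then $CL=L/K$ and $w=0$, and (12) yields the stated formula. ∎

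Two remarks describe the scope of these results.

**Remark 10.** Ay, van Oostrum and Datar ask when the projected gradient of the ordinary ELBO can have negative cosine similarity with $e$. By Proposition 5(a), the similarity is positive if $\tau\|w\|<\|e\|$. This threshold is sharp at every non-cylindrical admissible point. For a leading pair $u_0,w_0$ of singular vectors of $L$ and $q=p+\varepsilon(\hat u_0-tw_0)$ with $t>0$, we have $\|w\|=t\|e\|$, and the projected gradient is

$$
\frac{1-t\tau}{1+\tau^2}\,e.
$$

The cosine similarity is $-1$ as soon as $t\tau>1$.

**Remark 11.** The kernel of Theorem 7 is built from the posterior at $p$, and we do not claim that it can be computed efficiently. It also has to be renewed as $p$ moves. Example 2 in Appendix A shows that no fixed kernel of small width can replace it. With $K\ge r+1$, any curve of admissible points that follows the renewed gradients projects onto a natural gradient curve of the evidence.

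## 6. The Ordinary Bound on Bayesian Graphical Models

Corollary 8 concerns one point $p$ and all $q$. It leaves open whether a single well-chosen $q$ could satisfy (7) on a whole non-cylindrical model. For general models this happens. If $\mathcal M$ is relatively open in an affine space and $q\in\mathcal M$, the gradient of the ELBO is $q-p$, and (7) holds everywhere. The model in the proof of Theorem 7(c) is of this kind. We now exclude such exceptions for Bayesian graphical models.

Let $G$ be a directed acyclic graph on $N=V\cup H$, where every unit has at least two states. Let $\mathcal P^G$ be the set of all strictly positive distributions that factorize according to $G$. An *immorality* is a configuration $a\to c\leftarrow b$ with $a$ and $b$ non-adjacent. Two graphs with the same skeleton and the same immoralities are called *Markov equivalent*, and they define the same model (Verma and Pearl, 1990).

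We call $G$ *reducible* if it is Markov equivalent to a directed acyclic graph with no edge from $H$ to $V$. Conditions of this type are familiar from the collapsibility of maximum likelihood estimates (Kim and Kim, 2006; Xie and Geng, 2009).

**Theorem 12.** *The model $\mathcal P^G$ is cylindrical if and only if $G$ is reducible. If $G$ is not reducible, then for every target $p^*$ and every $q\in\mathcal Q$ there is a closed null set in $\mathcal P^G$ outside of which (6) fails at every point and (7) fails at every admissible point.*

The proof is in Appendix C. If $G$ is reducible, its visible model is just the graphical model of the subgraph induced on $V$. Hence the ordinary ELBO violates the invariance almost everywhere on every $\mathcal P^G$ whose hidden units enlarge the visible model. Theorems 7 and 9 apply to all these models.

## Appendix A. Examples of Defect and Slope

### Example 1: Two Binary Units

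Let $s$ be hidden and $t$ visible, both binary. Fix $\bar p(x_s)$ and consider all distributions $\bar p(x_s)p(x_t|x_s)$. This is the second example in Appendix A of Ay, van Oostrum and Datar (2025). Its tangent space consists of the vectors $pa$ with $\mathbb E_p[a|x_s]=0$.

Let $f$ be the standardization of $x_t$, and let $\kappa$ be the correlation of the two units. The unit horizontal vector $pf$ projects to $p(f-\mathbb E_p[f|x_s])$, which has squared norm $1-\kappa^2$. By (8), this squared norm is also $1/(1+\tau^2)$. Hence $\tau=|\kappa|/\sqrt{1-\kappa^2}$, and the maximal relative deviation in Corollary 8 equals $|\kappa|$.

### Example 2: The Kernel Must Depend on the Point

Let $\mathsf X_V=\{0,1\}$, $\mathsf X_H=\{1,\dots,n\}$ with $n\ge2$, and $p_\theta(v,h)\propto\exp(\theta(v+h))$ for $\theta\in\mathbb R$. Here $T_0=0$, and the range of $L$ is spanned by $p_\theta(v)\,\partial_\theta p_\theta(h)$. The defect is one, so width two gives the exact invariance at each point.

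Suppose that one kernel gives the invariance for all $q$ and all $\theta$ in an interval. By (12), $L^*C=0$ on this interval. Since $C=\Gamma$ on $\mathcal V_p$, it follows that $\Lambda L=0$. For each $(v,y)$, the sum $\sum_h\Lambda(y|v,h)p_\theta(h)$ is then a constant $c$, that is,

$$
\sum_h\big(\Lambda(y|v,h)-c\big)\exp(\theta h)=0.
$$

The exponentials are linearly independent, so $\Lambda(y|v,\cdot)$ is constant. The kernel therefore has the full width $n$.

## Appendix B. Proof of Lemma 6

For a probability vector $\nu$, put $\Sigma(\nu)=\operatorname{diag}(\nu)-\nu\nu^\top$.

**Step 1: a matrix decomposition.** Let $n\ge2$. Let $\mathcal B$ be the set of non-negative vectors in $\mathbb R^n$ with at least one zero coordinate. Let $\mathcal C$ be the convex cone generated by the matrices $bb^\top$, $b\in\mathcal B$. It is closed, because it is generated by a compact set of matrices of trace one. We claim that

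$$
I+n(n-2)\,ss^\top\in\mathcal C\quad\text{for every non-negative unit vector }s.
\tag{17}
$$

The dual statement is a copositive analogue of Corollary 1 of Blekherman et al. (2022) for submatrices of order $n-1$.

If (17) fails, the separation theorem gives a symmetric matrix $M$ with $b^\top Mb\ge0$ for all $b\in\mathcal B$ and

$$
\operatorname{tr}M+n(n-2)\,s^\top Ms<0.
\tag{18}
$$

The coordinate vectors $\delta^i$ lie in $\mathcal B$. So $\operatorname{tr}M\ge0$, and hence $s^\top Ms<0$.

Let $y$ minimize $y^\top My$ over the non-negative unit vectors, with minimum $-\lambda\le s^\top Ms<0$. Then $y\notin\mathcal B$, so all its coordinates are positive, and the Lagrange condition gives $My=-\lambda y$. Testing with $b=y-y_i\delta^i\in\mathcal B$, we find

$$
0\le b^\top Mb=-\lambda+2\lambda y_i^2+y_i^2M_{ii}.
$$

Since $\sum_iy_i^{-2}\ge n^2$, it follows that

$$
\operatorname{tr}M\ge\lambda\Big(\sum_iy_i^{-2}-2n\Big)\ge\lambda\,n(n-2)\ge-n(n-2)\,s^\top Ms.
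$$

This contradicts (18) and proves (17).

**Step 2: removing one point.** Let $\nu$ have at most $n$ support points. Regard it as a vector in $\mathbb R^n$, padded with zeros if necessary, and put $s=\sqrt\nu$. Note that $1+n(n-2)=(n-1)^2$. Divide (17) by $(n-1)^2$ and multiply on both sides by $\operatorname{diag}(s)$. After dropping zero terms and normalizing the others, we get

$$
\frac{\operatorname{diag}(\nu)}{(n-1)^2}+\Big(1-\frac1{(n-1)^2}\Big)\nu\nu^\top=\sum_j\alpha_j\,\nu_j\nu_j^\top .
$$

The sum is finite, the $\alpha_j$ are positive, and each $\nu_j$ is a probability vector supported on at most $n-1$ points of the support of $\nu$. Applying both sides to the all-ones vector gives $\nu=\sum_j\alpha_j\nu_j$, and hence $\sum_j\alpha_j=1$. The random vector $\nu'$ that equals $\nu_j$ with probability $\alpha_j$ therefore satisfies

$$
\mathbb E\nu'=\nu,\qquad\mathbb E\,\Sigma(\nu')=\Big(1-\frac1{(n-1)^2}\Big)\Sigma(\nu).
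\tag{19}
$$

**Step 3: iteration.** The distribution $\nu$ of the lemma lies in the polytope of probability vectors under which all functions in $F$ have mean zero. This polytope is cut out of the non-negative orthant by at most $r+1$ equations. Its vertices thus have at most $r+1$ support points. Choose a random vertex $\bar\nu$ with mean $\nu$.

Starting from $\bar\nu$, apply Step 2 successively for $n=r+1,r,\dots,K+1$. No step is needed if $K=r+1$. The result $\mu$ has at most $K$ support points and mean $\nu$. By (19),

$$
\mathbb E[\Sigma(\mu)\,|\,\bar\nu]=\prod_{m=K}^{r}\Big(1-\frac1{m^2}\Big)\Sigma(\bar\nu)=\frac{(K-1)(r+1)}{Kr}\,\Sigma(\bar\nu).
$$

For $a\in F$ we have $\bar\nu(a)=0$, so $a^\top\Sigma(\bar\nu)b=\bar\nu(ab)$ for every $b$. Taking expectations gives

$$
\nu(ab)-\mathbb E[\mu(a)\mu(b)]=\frac{(K-1)(r+1)}{Kr}\,\nu(ab).
$$

The lemma follows, because $Kr-(K-1)(r+1)=r+1-K$. ∎

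## Appendix C. Proof of Theorem 12

**Step 1: projections.** The map $A\mapsto A/p$ identifies $T_p\mathcal P$ isometrically with the functions of mean zero in $L^2(p)$. For $S\subseteq N$, let $E_S$ denote conditional expectation given $x_S$ under $p$. The projection onto $\mathcal H_p$ is $E_V$.

Write $\mathrm{pa}(s)$ for the parents of $s$, and put $\mathrm{fa}(s)=\mathrm{pa}(s)\cup\{s\}$. Varying the conditional distribution of unit $s$ produces the functions of $x_{\mathrm{fa}(s)}$ with conditional mean zero given $x_{\mathrm{pa}(s)}$. By the Markov property, they also have conditional mean zero given all non-descendants of $s$. These spaces are therefore mutually orthogonal (see also Ay, van Oostrum and Datar, 2025, Section 6), and the projection onto $T_p\mathcal P^G$ is

$$
P=\sum_{s\in N}\big(E_{\mathrm{fa}(s)}-E_{\mathrm{pa}(s)}\big).
\tag{20}
$$

Suppose that there is no edge from $H$ to $V$. The space of a visible unit then consists of functions of $x_V$, so it is horizontal. The space of a hidden unit is vertical, because all visible units are among its non-descendants. This shows that reducible graphs give cylindrical models.

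For the converse, put $\xi=q/p$. Since $w/p=(I-E_V)\xi$, identity (6) reads $E_VP(I-E_V)\xi=0$. At an admissible point, (7) says that $E_VP\xi$ is the projection of $E_V\xi-1$ onto the range of $E_VP$. This is equivalent to $PE_V(I-P)\xi=0$. Taking adjoints, the two identities become

$$
\mathbb E_q\big[(I-E_V)PE_Vf\big]=0\quad\text{for all }f,
\tag{21}
$$

$$
\mathbb E_q\big[(I-P)E_VPf\big]=0\quad\text{for all }f.
\tag{22}
$$

For fixed $q$ and $f$, the left-hand sides are real-analytic functions of the conditional probability tables, which range over a connected domain. Each condition therefore holds either on all of $\mathcal P^G$ or only on a closed null set.

Say that $G$ has property $(*)$ if, for some $q\in\mathcal P$, one of the conditions (21) and (22) holds on all of $\mathcal P^G$. If the model is cylindrical, then $P$ commutes with $E_V$, so $G$ has this property. It remains to prove that $(*)$ implies reducibility.

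Property $(*)$ depends only on the model, so it is invariant under Markov equivalence. It also passes to the subgraph induced on any $S\subseteq N$. To see this, extend a distribution in the model of the subgraph by making the other units independent and uniform. On functions of $x_S$, each $E_{S'}$ then acts as $E_{S'\cap S}$. By (20), the operators $P$ and $E_V$ act as those of the subgraph. Thus (21) or (22) holds for the subgraph and the marginal of $q$.

**Step 2: two forbidden configurations.** We show that a graph with property $(*)$ contains neither of the following configurations. In both, $c_0\to\dots\to c_n$ is a directed path, $c_n$ is visible, and the other $c_i$ are hidden.

- **(O1)** $n\ge1$, and $c_0$ has a visible parent $a$ that is not adjacent to $c_n$.
- **(O2)** $n\ge0$, and $c_0$ has two non-adjacent parents $a$ and $b$, where $a$ is hidden.

By Step 1, we may pass to the subgraph induced on the listed units. For each unit $s$, choose a positive distribution $\nu_s$. Let $\sigma_s$ be the indicator of one fixed state, standardized to mean zero and variance one under $\nu_s$.

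For two given units $s\neq s'$, we can arrange that $\mathbb E_q[\sigma_s\sigma_{s'}]\ne0$. Indeed, up to a positive factor, this is a polynomial in the probabilities $m_s,m_{s'}$ of the two fixed states, and its leading term is $m_sm_{s'}$.

For $i\ge1$ and small $\varepsilon>0$, give $c_i$ the conditional distribution $\nu_{c_i}(1+\varepsilon\sigma_{c_{i-1}}\sigma_{c_i})$. In both cases below, $c_0$ has marginal $\nu_{c_0}$. The $c_i$ then form a Markov chain with marginals $\nu_{c_i}$, and

$$
E_{\{c_j\}}\sigma_{c_i}=\varepsilon^{|i-j|}\sigma_{c_j}.
$$

*Case (O1).* We may take the path $a\to c_0\to\dots\to c_n$ to be shortest among those with these endpoints and hidden interior. It then has no chords. Let $a$ and $c_0$ be independent, with laws $\nu_a$ and $\nu_{c_0}$. Put

$$
\psi=\sigma_a\sigma_{c_0},\qquad f=\sigma_a\sigma_{c_n},\qquad\kappa=\varepsilon^n,
$$

and arrange $\mathbb E_q\psi\ne0$. The unit $a$ is independent of all the others, so $E_Sf=0$ whenever $a\notin S$. Equation (20) gives $Pf=\kappa\psi$. Also $P\psi=\psi$ and $E_V\psi=\kappa f$. Testing (21) with $f$ and (22) with $\psi$ yields, respectively,

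$$
\kappa\,\mathbb E_q[\psi-\kappa f]\qquad\text{and}\qquad\kappa\,\mathbb E_q[f-\kappa\psi].
$$

Both are non-zero polynomials in $\kappa$, which contradicts $(*)$.

*Case (O2).* By acyclicity, $a$ and $b$ have no parents in the subgraph, $\mathrm{pa}(c_0)=\{a,b\}$, and the parents of $c_i$ are among $a,b,c_0,\dots,c_{i-1}$. Let $a$ and $b$ have laws $\nu_a$ and $\nu_b$. Put

$$
\psi=\sigma_a\sigma_b,\qquad f=\sigma_{c_n},\qquad\kappa=\varepsilon^{n+1},
$$

and arrange $\mathbb E_q\psi\ne0$. Give $c_0$ the conditional distribution $\nu_{c_0}(1+\varepsilon\psi\sigma_{c_0})$. Whatever further edges are present, the Markov property gives

$$
E_{\mathrm{fa}(c_i)}f=\varepsilon^{n-i}\sigma_{c_i},\qquad 
E_{\mathrm{pa}(c_i)}f=\varepsilon^{n-i+1}\sigma_{c_{i-1}}\ \ (i\ge1),\qquad 
E_{\mathrm{pa}(c_0)}f=\kappa\psi .
$$

The units $a$ and $b$ contribute nothing to $Pf$, so (20) telescopes to $Pf=f-\kappa\psi$.

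The joint law of $(a,b,c_n)$ is $\nu_a\nu_b\nu_{c_n}(1+\kappa\psi f)$. Hence $E_V\psi=\kappa g$, where $g=f$ if $b$ is hidden and $g=\sigma_b^2f$ if $b$ is visible. It follows that

$$
(I-E_V)PE_Vf=-\kappa\psi+\kappa^2g,\qquad(I-P)E_VPf=\kappa\psi-\kappa^2(I-P)g.
$$

The operator $P$ stays bounded as $\varepsilon\to0$. The two $q$-expectations are thus $\mp\kappa\,\mathbb E_q\psi+O(\kappa^2)$. They are non-zero for small $\varepsilon$, which again contradicts $(*)$.

**Step 3: reorienting the graph.** We show by induction on $|N|$ that $(*)$ implies reducibility. This is trivial if $V$ or $H$ is empty.

Let $t$ be a unit without children. The graph $G-t$ has property $(*)$, so it is reducible. Replacing it by a Markov equivalent graph, while keeping the edges into $t$, changes neither the skeleton nor the immoralities of $G$. We may therefore assume that every edge from $H$ to $V$ ends in $t$. If $t$ is hidden, we are done.

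Let $t$ be visible, let $H_0$ be the set of its hidden ancestors, and put $U=H_0\cup\{t\}$. Every directed path from $H_0$ to $t$ stays in $U$, and all hidden parents of units in $U$ belong to $H_0$. Let $Z$ be the set of visible parents of $t$.

We claim that every unit of $U$ has exactly the visible parents $Z$. A visible parent of a unit in $H_0$ is adjacent to $t$, because (O1) is excluded, and so it lies in $Z$. Conversely, let $z\in Z$, and let $a\to c$ be an edge within $U$ with $z\to c$. Then $a$ is hidden. Since (O2) is excluded, $z$ and $a$ are adjacent, and the edge must be $z\to a$. Going backwards along the paths to $t$ proves the claim.

The exclusion of (O2) also shows that the subgraph on $U$ has no immoralities. Its skeleton is therefore chordal: in a chordless cycle of length at least four, the topologically last unit would be the centre of an immorality. Maximum cardinality search orders a chordal graph, starting from any prescribed vertex, so that the earlier neighbours of each vertex are pairwise adjacent (Tarjan and Yannakakis, 1984). Start from $t$, and reorient the edges within $U$ according to this order.

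The new graph is acyclic, because all edges between the blocks $V\setminus\{t\}$, $U$ and $H\setminus H_0$ point from earlier to later blocks. Parents of units outside $U$ are unchanged. For a unit in $U$, the non-adjacent pairs of parents are exactly the non-adjacent pairs in $Z$, both before and after the reorientation. The new graph is thus Markov equivalent to $G$, and it has no edge from $H$ to $V$. ∎
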